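\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setenumerate{label={\normalfont(\roman*)}, itemsep=0em}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1. }}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[A short proof of uniform regularity for ROT]{A short proof of uniform regularity for regularised optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study optimal transport with quadratic cost and an entropic or $L^p$ penalty, $1<p\le 2$. Gvalani and Koch proved that the associated transport-like map obeys an interior Lipschitz bound independent of the regularisation parameter, provided the densities are H\"older continuous and bounded below and the unregularised map is bi-$C^{1,\alpha}$. We give a short, self-contained proof of their theorem under the same hypotheses, including the $C^1$-regularity of the map for $p<2$.

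The main tool is a harmonic approximation in the supremum norm. The deviations of the two convex potentials from a paraboloid are both almost subharmonic, and their sum is of higher order, so each of them is almost harmonic. The argument needs no competitors, no rate of convergence for the regularised cost and no sharp bounds on the support.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
Given compactly supported probability densities $\lambda,\mu$ on $\R^d$ and $\e\in(0,1]$, we consider the regularised optimal transport problem
\begin{equation}\label{problem}
\min_{\pi\in\Pi(\lambda,\mu)}\int|x-y|^2\dd\pi+\e^2\int h_p\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)\dd(\lambda\otimes\mu).
\tag{ROT}
\end{equation}
Here $\Pi(\lambda,\mu)$ denotes the set of couplings, $h_1(t)=t\log t$, and $h_p(t)=(t^p-1)/(p-1)$ for $p\in(1,2]$. The minimiser has a continuous density $\rho$ with respect to $\lambda\otimes\mu$. The role of the transport map is played by the barycentre with weight $1/h_p''(\rho)$,
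\begin{equation}\label{eq:defTe}
T_\e(x)\coloneqq\frac{\int_{\{\rho(x,\cdot)>0\}}y\,\rho(x,y)^{2-p}\dd\mu(y)}{\int_{\{\rho(x,\cdot)>0\}}\rho(x,y)^{2-p}\dd\mu(y)},
\end{equation}
which equals $x-\frac12\nabla f_\e(x)$ for the dual potential $f_\e$.

Bounds on $\nabla T_\e$ that persist as $\e\to0$ were obtained in \cite{CP} for $p=1$ and strongly log-concave marginals on $\R^d$, and in \cite{GN1} for $p=2$ and $d=1$. The interior estimate in all dimensions and for all $p\in[1,2]$ is due to Gvalani and Koch \cite[Theorem 3]{GK}. It underlies the sharp sparsity results of \cite{GGK}. The purpose of this paper is to give a simpler proof of it.

\begin{theorem}[Gvalani--Koch]\label{thm:main}
Let $p\in[1,2]$ and $\alpha\in(0,1]$. Let $\lambda,\mu$ be compactly supported probability measures whose densities, restricted to their supports, are of class $C^{0,\alpha}$ and bounded below by $m>0$. Suppose that the optimal map $T$ from $\lambda$ to $\mu$ for the quadratic cost is bi-$C^{1,\alpha}$ on $\Omega=\supp\lambda$, and let $\omega\Subset\Omega$. Then, for every $\e\in(0,1]$, the map $T_\e$ is locally Lipschitz near $\overline\omega$ and
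\[
\esssup_{x\in\omega}|\nabla T_\e(x)|\le C,
\]
where $C$ depends only on $d,p,\alpha,m,\omega,\Omega$ and the norms $\|\lambda\|_{C^{0,\alpha}(\Omega)}$, $\|\mu\|_{C^{0,\alpha}(T(\Omega))}$, $\|T\|_{C^{1,\alpha}(\Omega)}$, $\|T^{-1}\|_{C^{1,\alpha}(T(\Omega))}$. For $p<2$, the map $T_\e$ is $C^1$ near $\overline\omega$ and the bound holds at every point of $\omega$.
\end{theorem}

\begin{remark}
In \cite{GK}, the parameters $\alpha$ and $m$ are fixed by the hypotheses and are not listed among the arguments of $C$. The dependence on $m$ cannot be removed. For $d=p=1$, let $\lambda=\mu$ be even, uniformly Lipschitz on $\Omega=[-2,2]$ and equal to $m$ on $[-1,1]$. Then $T_\e'(0)$ is $2\e^{-2}$ times the variance of the even measure $\rho(0,\cdot)\mu$. For fixed $\e$, the density $\rho$ is bounded independently of $m$, so this variance exceeds $\frac12$ when $m$ is small.
\end{remark}

As in \cite{GK}, the theorem has the following consequence.

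\begin{corollary}\label{cor:convergence}
In the setting of Theorem~\ref{thm:main}, $\nabla^2f_\e$ is bounded in $L^\infty(\omega)$ uniformly in $\e$. Moreover, $T_\e\to T$ in $C^{0,\alpha'}(\omega)$ as $\e\to0$, for every $\alpha'<1$.
\end{corollary}

The problem has an intrinsic length $\ell\sim\e^{2/(d(p-1)+2)}$. From \cite{GK} we keep the division into two regimes: an iteration carries information about $T$ down to the scale $\ell$, and at that scale one differentiates the marginal constraint. Most of the work lies in the first regime. In \cite{GK} it combines the convergence rate of the cost from \cite{EN}, sharp local bounds on the support (with a substitute for $p=1$), a proof of local quasi-minimality, and a large-scale regularity theorem for quasi-minimisers. The last of these comes from earlier work of the same authors and rests on the variational harmonic approximation of Goldman and Otto \cite{GO}. Under further assumptions, the estimate has since been extended to the boundary. Cheng, Koch and Xiao \cite{CKX} do so by developing the variational method. Gonz\'alez-Sanz and Nutz \cite{GN2} treat $p=2$ by combining local energy comparison with the $\e$-regularity theorem of \cite{CF}. We address neither the boundary estimates nor the sparsity theorem of \cite{GK}.

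We replace all of these large-scale ingredients by one observation. Suppose for the moment that there is no regularisation and that both densities equal $1$. Let $u$ be the Brenier potential and $v$ its Legendre transform, and suppose that
\begin{equation}\label{eq:wz}
w\coloneqq u-\tfrac12|\cdot|^2\qquad\text{and}\qquad z\coloneqq v-\tfrac12|\cdot|^2
\end{equation}
are of size $\eta\ll1$. Since $\det\nabla^2u=\det\nabla^2v=1$, the arithmetic--geometric mean inequality makes \emph{both} $w$ and $z$ subharmonic. Next, $w+z\ge0$ everywhere, whereas $w(x)+z(y)\le0$ and $|x-y|\lesssim\eta^{1/2}$ on the support of the plan. This forces $w+z$ to be of size $\eta^{3/2}$ on average. Up to that error, $w$ is therefore both subharmonic and superharmonic.

The next theorem makes this precise and allows for an error $\delta$. Here and throughout,
\begin{equation}\label{eq:xi}
\xi(x,y)\coloneqq x\cdot y-u(x)-v(y)=-\tfrac12|x-y|^2-w(x)-z(y).
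\end{equation}

\begin{theorem}\label{thm:harmonic}
Let $\eta\in(0,1]$ and $\delta\in(0,\frac1{16}]$. Let $u,v$ be convex functions on $B_6$ with $|w|,|z|\le\eta$, and let $\pi$ be a non-negative measure on $B_5\times B_5$. Assume that
\begin{enumerate}
\item both marginals of $\pi$ have densities which are at most $1+\delta$ on $B_5$ and at least $1-\delta$ on $B_4$;
\item $\xi\le\delta$ on $B_5\times B_5$, and $\xi\ge-\delta$ holds $\pi$-almost everywhere.
\end{enumerate}
Then there is a harmonic function $H$ on $B_2$ with $|H|\le\eta$ and
\[
\sup_{B_1}\big(|w-H|+|z+H|\big)\le C(d)\big(\eta^{\frac32}+\delta^{\frac1{2d+2}}\big).
\]
\end{theorem}

Two further simplifications follow. First, any positive power of $\ell/r$ is an acceptable error at scale $r$. For this reason, (ii) can be checked using only the convexity and Lipschitz continuity of the potentials. Second, we start the iteration at a scale which is a small power of $\ell$, where the deviation from a paraboloid is already polynomially small. We may then let the deviation grow slowly, so each step is just a translation and a dilation. The paraboloid and the densities never have to be renormalised.

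Several of the individual devices are borrowed. Condition (ii) is the approximate complementary slackness of Bertsekas \cite{Ber}. The contact set argument in Section~\ref{sec:harmonic} is a level set version of the Alexandrov--Bakelman--Pucci method, see \cite{Cab}. De Philippis and Figalli \cite{DPF} prove $\e$-regularity for unregularised transport by comparing potentials in the supremum norm, but they compare with solutions of the Monge--Amp\`ere equation and use its regularity theory. To our knowledge, the pairing of the two subharmonic functions in Theorem~\ref{thm:harmonic} is new. Besides basic real analysis, we use only Brenier's theorem, the area formula and the Poisson formula on a ball.

Section~\ref{sec:prelim} sets up the equations and their scaling. Theorem~\ref{thm:harmonic} is proved in Section~\ref{sec:harmonic} and applied to \eqref{problem} in Section~\ref{sec:largescale}. Section~\ref{sec:smallscale} treats the scale $\ell$, and Section~\ref{sec:proofMain} completes the proof of Theorem~\ref{thm:main}. The appendix recalls the construction of the potentials.

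\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We identify measures with their densities, extended by zero. The open ball with centre $x$ is $B_r(x)$, $B_r=B_r(0)$, and $|U|$ is the Lebesgue measure of $U$. By $\omega\Subset\Omega$ we mean that $\overline\omega$ lies in the interior of $\Omega$. We write $a\lesssim b$ for $a\le Cb$, and $O(b)$ for a term of modulus at most $Cb$. Within a proof, $C$ depends only on the quantities named in the corresponding statement.

Recall that a bounded convex function on a ball is Lipschitz on each smaller concentric ball, with a constant depending only on the bound and the radii. Also, if $\varphi$ is $L$-Lipschitz on $B_r$ and $t\in(0,1]$, then
\begin{equation}\label{eq:interpolation}
\int_{B_r}|\varphi|\le Lt\quad\Longrightarrow\quad\sup_{B_r}|\varphi|\le C(d,r,L)\,t^{\frac1{d+1}}.
\end{equation}
Indeed, if $S$ is the supremum, then $|\varphi|\ge S/2$ on a set of measure $\gtrsim\min(S,1)^d$.

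\subsection{Qualitative theory of minimisers}
Set
\[
\beta(s)\coloneqq\begin{cases}e^s,&p=1,\\ s_+^{1/(p-1)},&p>1,\end{cases}
\qquad
\ell^{\,d(p-1)+2}\coloneqq\begin{cases}\frac12\e^2,&p=1,\\ \frac{p}{2(p-1)}\e^2,&p>1.\end{cases}
\]
The function $\beta$ is convex and non-decreasing, and $\beta(s)\ge s-1$. For $p=2$ we take $\beta'=1_{(0,\infty)}$. The following duality result is standard, see for example \cite{BEZ,Nutz}. A proof is included in Appendix~\ref{sec:appendix}.

\begin{lemma}\label{lem:potentials}
Let $\lambda,\mu$ be probability measures supported in $B_R$. There are convex $R$-Lipschitz functions $u,v\colon\R^d\to\R$ such that $\rho\coloneqq\ell^{-d}\beta(\xi/\ell^2)$ satisfies
\begin{equation}\label{eq:marginals}
\int\rho(x,y')\dd\mu(y')=1=\int\rho(x',y)\dd\lambda(x')\qquad\text{for all }x,y\in\R^d.
\end{equation}
The unique minimiser of \eqref{problem} is $\rho\,\lambda\otimes\mu$.
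\end{lemma}

The dual potential is $f_\e=|\cdot|^2-2u$. The weight in \eqref{eq:defTe} is a constant multiple of $\beta'(\xi/\ell^2)$. The identity $T_\e=\nabla u$, which we prove in Section~\ref{sec:smallscale}, thus reads
\begin{equation}\label{eq:gradient}
\nabla u(x)=\frac{\int y\,\beta'(\xi(x,y)/\ell^2)\dd\mu(y)}{\int\beta'(\xi(x,y)/\ell^2)\dd\mu(y)}.
\end{equation}

From now on we use only \eqref{eq:marginals}, and not minimality. We call $(\xi,\lambda,\mu,\ell)$ a \emph{system} if $\ell>0$, the densities $\lambda,\mu\ge0$ are bounded and compactly supported, $\xi$ has the form \eqref{eq:xi} with $u,v\colon\R^d\to\R$ convex, and \eqref{eq:marginals} holds. The mass need not be $1$. The definition is symmetric in the two variables, and $\xi$ is concave in each of them.

\subsection{Affine changes of coordinates}\label{sec:affine}
Let $x_0,y_0\in\R^d$, $r>0$, and let $A$ be symmetric and positive definite. If $(\xi,\lambda,\mu,\ell)$ is a system, a change of variables in \eqref{eq:marginals} shows that so is
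\begin{equation}\label{eq:affine}
\begin{gathered}
\tilde\xi(x,y)=r^{-2}\xi(x_0+rAx,\,y_0+rA^{-1}y),\qquad\tilde\ell=\ell/r,\\
\tilde\lambda(x)=(\det A)\,\lambda(x_0+rAx),\qquad\tilde\mu(y)=(\det A)^{-1}\mu(y_0+rA^{-1}y).
\end{gathered}
\end{equation}
Up to a constant, $\tilde u(x)=r^{-2}\big(u(x_0+rAx)-ry_0\cdot Ax\big)$. Hence \eqref{eq:gradient} is invariant, and $\nabla^2\tilde u(x)=A\nabla^2u(x_0+rAx)A$. We call the case $x_0=0$, $y_0=b$, $A=\Id$ the \emph{$(r,b)$-rescaling}. It leaves the values of the densities and of $\nabla^2u$ unchanged.

\subsection{Pointwise bounds}
We measure the deviation from the identity map by
\[
E(\xi)\coloneqq\sup_{x,y\in B_6}\big|\xi(x,y)+\tfrac12|x-y|^2\big|.
\]
The first bound below is of a familiar type, compare \cite{Str,WX}.

\begin{lemma}\label{lem:pointwise}
Every system has the following properties, as well as those obtained by exchanging the two variables.
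\begin{enumerate}
\item If $x\in\supp\lambda$ and $\xi(\cdot,y)$ is $L$-Lipschitz on $B_\ell(x)$, then
\[
\xi(x,y)\le L\ell+\ell^2\Big(1+\frac{\ell^d}{\lambda(B_\ell(x))}\Big).
\]
\item If $E(\xi)\le\frac18$, $x\in B_5$ and $|x-y|\ge1$, then $\xi(x,y)\le-\frac14|x-y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restricting the second integral in \eqref{eq:marginals} to $B_\ell(x)$ gives
\[
\lambda(B_\ell(x))\,\beta\big((\xi(x,y)-L\ell)/\ell^2\big)\le\ell^d,
\]
and (i) follows from $\beta(s)\ge s-1$. For (ii), write $y=x+tn$ with $|n|=1$ and $t\ge1$. By concavity,
\[
\xi(x,y)\le t\,\xi(x,x+n)-(t-1)\,\xi(x,x)\le t\big(-\tfrac12+2E(\xi)\big)\le-\tfrac t4.\qedhere
\]
\end{proof}

\section{Local $L^\infty$-approximation by harmonic functions}\label{sec:harmonic}

\begin{proof}[Proof of Theorem~\ref{thm:harmonic}]
Write $\bar\eta\coloneqq\eta^{3/2}+\delta^{1/(2d+2)}$.

\step{1. The sum $w+z$ is small}
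By \eqref{eq:xi} and (ii), we have $w(x)+z(x)=-\xi(x,x)\ge-\delta$ on $B_5$. For the same reasons, $\pi$-almost every $(x,y)$ satisfies
\[
w(x)+z(y)\le\delta\qquad\text{and}\qquad|x-y|^2\le4\eta+2\delta.
\]
With the $1$-Lipschitz cut-off $\zeta(x)=(4-|x|)_+$, it follows that, $\pi$-almost everywhere,
\begin{align*}
\zeta(x)w(x)+\zeta(y)z(y)&=\zeta(x)\big(w(x)+z(y)\big)+\big(\zeta(y)-\zeta(x)\big)z(y)\\
&\le4\delta+\eta\sqrt{4\eta+2\delta}\lesssim\bar\eta.
\end{align*}
We integrate against $\pi$. By (i), replacing the marginals by Lebesgue measure costs $O(\delta\eta)$, so $\int\zeta(w+z)\dd x\lesssim\bar\eta$. Since $|w+z|\le w+z+2\delta$ on $B_5$ and $\zeta\ge1$ on $B_3$, we obtain $\int_{B_3}|w+z|\lesssim\bar\eta$. We can therefore choose $\sigma\in(2,3)$ with $\int_{\partial B_\sigma}|w+z|\lesssim\bar\eta$.

Let $H$ and $\hat H$ be the harmonic functions on $B_\sigma$ with boundary values $w$ and $z$, respectively. The Poisson formula gives $|H|,|\hat H|\le\eta$ and
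\begin{equation}\label{eq:sumH}
|H+\hat H|\lesssim\bar\eta\quad\text{on }B_1.
\end{equation}

\step{2. The functions $w$ and $z$ are almost subharmonic}
We claim that
\begin{equation}\label{eq:subharmonic}
w-H\lesssim\bar\eta\quad\text{and}\quad z-\hat H\lesssim\bar\eta\qquad\text{on }B_1.
\end{equation}
By symmetry it suffices to treat $w$. Put $\tau=\sqrt\delta$ and define on $\overline B_\sigma$
\[
\phi(x)\coloneqq\tfrac12|x|^2+H(x)+\tfrac\tau2(\sigma^2-|x|^2),\qquad\psi\coloneqq u-\phi.
\]
Then $\psi$ is continuous and vanishes on $\partial B_\sigma$, while $\Delta\phi=d(1-\tau)$ in $B_\sigma$. For $t>0$ let
\[
U_t\coloneqq\{x\in B_\sigma:\psi(x)>t\},\qquad\Gamma_t\coloneqq\{x\in U_t:\nabla^2\phi(x)\ge0\}.
\]
On $\Gamma_t$, the arithmetic--geometric mean inequality gives $0\le\det\nabla^2\phi\le(1-\tau)^d\le1-\tau$.

Suppose that $x\in U_{t+2\delta}$, $y\in B_5$ and $\xi(x,y)\ge-\delta$. Let $x'$ be a maximum point over $\overline B_\sigma$ of
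\[
x'\mapsto x'\cdot y-\phi(x')=\psi(x')+\xi(x',y)+v(y).
\]
Then $\psi(x')\ge\psi(x)+\xi(x,y)-\xi(x',y)>t$ by (ii). In particular $x'$ is an interior maximum point, so $y=\nabla\phi(x')$ and $x'\in\Gamma_t$. Thus $\pi$ sends all the mass of $U_{t+2\delta}$ into $\nabla\phi(\Gamma_t)$. By (i) and the area formula,
\[
(1-\delta)|U_{t+2\delta}|\le(1+\delta)|\nabla\phi(\Gamma_t)|\le(1+\delta)(1-\tau)|U_t|.
\]
Integrating over $t>0$ and writing $I=\int_{B_\sigma}\psi_+$, we find
\[
(1-\delta)\big(I-2\delta|B_\sigma|\big)\le(1+\delta-\tau)I,\qquad\text{so that}\qquad(\tau-2\delta)I\le2\delta|B_\sigma|.
\]
As $\tau-2\delta\ge\tau/2$, this gives $I\lesssim\sqrt\delta$, and hence $\int_{B_\sigma}(w-H)_+\lesssim\sqrt\delta$. On $B_1$ the function $(w-H)_+$ has Lipschitz constant $\lesssim1$, because $u$ is bounded and convex and $H$ is bounded and harmonic. Now \eqref{eq:subharmonic} follows from \eqref{eq:interpolation}.

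\step{3. Conclusion}
By \eqref{eq:sumH} and \eqref{eq:subharmonic}, both $w-H$ and $z+H$ are at most $C\bar\eta$ on $B_1$. Their sum is $w+z\ge-\delta$, so both are also at least $-C\bar\eta-\delta$.
\end{proof}

\section{Large-scale regularity}\label{sec:largescale}
Fix $K\ge1$ and $\gamma\in(0,1]$, and put $\nu=\gamma/(3d+3)$. We say that a system is \emph{flat} if, for some constant $\kappa\ge1/K$,
\begin{equation}\label{eq:flat}
\lambda,\mu\le K\ \text{ on }\R^d,\qquad|\lambda-\kappa|,\,|\mu-\kappa|\le\ell^\gamma\ \text{ on }B_6,\qquad E(\xi)\le\ell^\nu.
\end{equation}
Zooming in increases $\ell$ and so relaxes these conditions.

\begin{proposition}\label{prop:largescale}
There are $\theta,\ell_*\in(0,1)$, depending only on $d,K,\gamma$, such that every flat system with $\ell\le\ell_*$ has a flat $(\theta,b)$-rescaling for some $b\in\R^d$.
\end{proposition}

\begin{proof}
Throughout, $\ell_*$ is taken sufficiently small. Adding opposite constants to $u$ and $v$, we may assume $u(0)=0$. By \eqref{eq:xi}, we then have $|w|,|z|\le\eta\coloneqq2\ell^\nu$ on $B_6$.

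\step{1. Harmonic approximation}
The convex functions $u,v$ are bounded on $B_6$, hence Lipschitz on $B_{11/2}$ with a universal constant. Moreover $\lambda\ge1/(2K)$ on $B_6$. Lemma~\ref{lem:pointwise}(i) therefore gives $\xi\lesssim\ell$ on $B_5\times B_5$. Let $\pi$ be the restriction of $\kappa^{-1}\rho\,\lambda\otimes\mu$ to
\[
G\coloneqq(B_5\times B_5)\cap\{\xi\ge-\ell\}.
\]
If $x\in B_4$ and $(x,y)\notin G$, then $\xi(x,y)\le-\ell\max(1,|x-y|)$. This follows from the definition of $G$ when $|x-y|<1$, and from Lemma~\ref{lem:pointwise}(ii) otherwise. For $p>1$ the density $\rho$ vanishes at such points. For $p=1$,
\[
\int_{\{y:(x,y)\notin G\}}\rho(x,y)\dd\mu(y)\le K\ell^{-d}\int_{\R^d}e^{-\frac{1+|x-y|}{2\ell}}\dd y\lesssim e^{-\frac1{2\ell}}\lesssim\ell.
\]
In both cases, \eqref{eq:marginals} shows that the first marginal of $\pi$ is at most $\lambda/\kappa$ on $B_5$ and at least $(1-C\ell)\lambda/\kappa$ on $B_4$. The second marginal is treated in the same way.

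Theorem~\ref{thm:harmonic} thus applies with $\delta=C\ell^\gamma$. Our choice of $\nu$ gives $\delta^{1/(2d+2)}\lesssim\eta^{3/2}$, so
\begin{equation}\label{eq:xiH}
\xi(x,y)=-\tfrac12|x-y|^2-H(x)+H(y)+O(\eta^{3/2})\qquad\text{on }B_1\times B_1.
\end{equation}
Since $H$ is harmonic and bounded by $\eta$ on $B_2$, we have $|\nabla H|+|\nabla^2H|\lesssim\eta$ on $B_1$.

\step{2. Rescaling}
Let $b=\nabla H(0)$, so that $|b|\lesssim\eta$ and in particular $|b|\le\frac12$. For $\theta\le\frac1{12}$ and $x,y\in B_{6\theta}$, Taylor's formula gives
\begin{align*}
H(b+y)-H(x)&=b\cdot(y-x)+O(\eta\theta^2+\eta^2),\\
-\tfrac12|x-b-y|^2&=-\tfrac12|x-y|^2-b\cdot(y-x)+O(\eta^2).
\end{align*}
The linear terms cancel when we evaluate \eqref{eq:xiH} at $(x,b+y)$. Hence the $(\theta,b)$-rescaling satisfies
\[
E(\tilde\xi)\le C_0\big(\ell^\nu+\theta^{-2}\ell^{3\nu/2}\big),
\]
with $C_0$ independent of $\theta$. Choose first $\theta$ with $2C_0\le\theta^{-\nu}$, and then $\ell_*$ with $\ell_*^{\nu/2}\le\theta^2$. Then $E(\tilde\xi)\le(\ell/\theta)^\nu=\tilde\ell^\nu$. The conditions on the densities in \eqref{eq:flat} are inherited, because $B_{6\theta}$ and $B_{6\theta}(b)$ lie in $B_6$ and $\tilde\ell\ge\ell$.
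\end{proof}

\section{Small-scale regularity}\label{sec:smallscale}
When $\ell$ is of order one, regularity follows from the implicit function theorem. As in \cite{GK}, the singularity of $\beta''$ is controlled by the concavity of $\xi$. The following statement also covers values of $\e$ bounded away from zero.

\begin{proposition}\label{prop:smallscale}
Let $(\xi,\lambda,\mu,\ell)$ be a system, let $Y\supset\supp\mu$ be closed and convex, and let $M\ge1$. Assume that $\mu\le M$, $M^{-1}\le\ell\le M$ and
\[
\xi(x,y)\le M-|y|/M\qquad\text{for }x\in B_1,\ y\in Y.
\]
Then, in a neighbourhood of $0$, the function $u$ is $C^{1,1}$, satisfies \eqref{eq:gradient}, and obeys $|\nabla^2u|\le C(d,p,M)$ almost everywhere. If $p<2$, then $u$ is $C^2$ there.
\end{proposition}

\begin{proof}
For $(x,a)\in\R^d\times\R$ define
\begin{equation}\label{eq:F}
s(y)=s_{x,a}(y)\coloneqq\frac{x\cdot y-a-v(y)}{\ell^2},\qquad F(x,a)\coloneqq\ell^{-d}\int\beta(s)\dd\mu.
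\end{equation}
Then $F$ is continuous and $F(x,u(x))=1$. Let $N$ be a ball around $(0,u(0))$ on which $|x|<1$, $|a-u(x)|\le1$ and $F\ge\frac12$. For $(x,a)\in N$ we have, with $C_1=C_1(M)$,
\begin{equation}\label{eq:decay}
s(y)\le C_1-|y|/C_1\qquad\text{on }Y.
\end{equation}
We claim that $F\in C^{1,1}(N)$, that $F\in C^2(N)$ if $p<2$, and that
\begin{equation}\label{eq:claimF}
\nabla F=\ell^{-d-2}\int\beta'(s)\,(y,-1)\dd\mu(y),\qquad|\nabla F|+|\nabla^2F|\lesssim1.
\end{equation}
This implies the proposition. Indeed, $\beta\lesssim\beta'$ on $(-\infty,C_1]$, so $-\partial_aF\gtrsim F\ge\frac12$ on $N$. By the implicit function theorem, $u$ is $C^1$ near $0$, with $\nabla u(x)=-(\nabla_xF/\partial_aF)(x,u(x))$. This is \eqref{eq:gradient}. It shows first that $|\nabla u|\lesssim1$, and then that $\nabla u$ has Lipschitz constant $\lesssim1$ and is $C^1$ if $p<2$.

For $p=1$ the claim follows from \eqref{eq:decay} by differentiating under the integral. Let $p>1$.

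\step{1. The set where $s$ is small}
By \eqref{eq:decay}, we may restrict all integrals to the bounded convex set $Z=Y\cap\overline B_{C_1^2}$. We show that, uniformly over $N$,
\begin{equation}\label{eq:layer}
|\{y\in Z:|s(y)|\le t\}|\lesssim t\qquad\text{for all }t>0.
\end{equation}
Since $F\ge\frac12$ and $\mu(Z)\lesssim1$, there is $y_*\in Z$ with $s_*\coloneqq s(y_*)\gtrsim1$. It suffices to consider $t<s_*/2$. As $s$ is concave, the homothety with centre $y_*$ and ratio $\vartheta=(s_*-2t)/(s_*+t)$ maps $Z\cap\{s\ge-t\}$ into $Z\cap\{s\ge2t\}$. The set in \eqref{eq:layer} therefore has measure at most $(1-\vartheta^d)|Z|\le3d|Z|t/s_*$.

In particular $Z\cap\{s=0\}$ is a null set. By dominated convergence, $F$ is $C^1$, its gradient is given by \eqref{eq:claimF}, and $|\nabla F|\lesssim1$.

\step{2. Second derivatives}
Let $p=2$. Moving $(x,a)$ by a distance $t$ changes $s$ by at most $Ct$ on $Z$, so it changes $\beta'(s)=1_{\{s>0\}}$ only where $|s|\le Ct$. By \eqref{eq:layer}, $\nabla F$ has Lipschitz constant $\lesssim1$.

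Let $p<2$ and $k=1/(p-1)>1$. Then $\beta'$ is locally absolutely continuous, with $\beta''(s)=k(k-1)s^{k-2}1_{\{s>0\}}$. Fix $q>1$ with $(2-k)q<1$. By \eqref{eq:decay} and \eqref{eq:layer}, the functions $\beta''(s_{x,a})$ are bounded in $L^q(Z)$, uniformly over $N$. Along any sequence converging to $(x,a)\in N$, they converge pointwise outside the null set $Z\cap\{s_{x,a}=0\}$, and hence in $L^1(Z)$ by Vitali's theorem. Thus
\[
\ell^{-d-4}\int\beta''(s)\,(y,-1)\otimes(y,-1)\dd\mu(y)
\]
is continuous on $N$ and of size $\lesssim1$. Since $s$ is affine in $(x,a)$, integration along segments and Fubini's theorem identify this matrix with $\nabla^2F$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:convergence}}\label{sec:proofMain}
It remains to produce a flat system from which to start. This is the only place where the regularity of $T$ is used.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
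Take the system given by Lemma~\ref{lem:potentials} and fix $x_0\in\overline\omega$. We show that the conclusion of Proposition~\ref{prop:smallscale} holds in some neighbourhood of $x_0$, with a bound independent of $\e$ and $x_0$. This suffices: by \eqref{eq:gradient} we then have $T_\e=\nabla u$ there, and for each $\e$ finitely many such neighbourhoods cover $\overline\omega$.

\step{1. Normalisation}
By Brenier's theorem \cite{Bre}, the optimal map is the gradient of a convex function $u_0$. Hence $\nabla T(x_0)$ is symmetric and positive definite, and the norms of $T$ and $T^{-1}$ bound its eigenvalues from both sides. Moreover $T(\Omega)=\supp\mu$, and the change of variables formula gives $\lambda(x_0)=\mu(T(x_0))\det\nabla T(x_0)$.

Apply \eqref{eq:affine} with $y_0=T(x_0)$, $A=\nabla T(x_0)^{-1/2}$ and $r=1$. The new densities still have mass $1$. The map $x\mapsto A(T(x_0+Ax)-y_0)$ is optimal between them, because the substitution changes $x\cdot y$ only by functions of a single variable. Returning to the old notation, we may thus assume
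\[
x_0=T(0)=0,\qquad\nabla T(0)=\Id,\qquad\lambda(0)=\mu(0)\eqqcolon\kappa.
\]
There are now $R,K\ge1$ and $r_0\in(0,1]$, depending only on the quantities listed in the theorem, with the following properties. The supports lie in $B_R$, and $u,v$ are $R$-Lipschitz. The densities take values in $[1/K,K]$ on their supports. Finally, $B_{2r_0}\subset\Omega$ and $|\nabla T-\Id|\le\frac12$ on $B_{2r_0}$. Note that $\xi$ is $2R$-Lipschitz in each variable when the other lies in $\overline B_R$.

\step{2. Comparison with the Brenier potential}
Assume $\ell\le r_0$, and let $\pi_\e=\rho\,\lambda\otimes\mu$. Since $T$ maximises $\int x\cdot y$ among couplings,
\[
\int\xi(x,T(x))\dd\lambda\ge\int\xi\dd\pi_\e\ge-d\ell.
\]
For $p>1$, the last inequality holds because $\xi>0$ wherever $\rho>0$. For $p=1$, it follows from $\xi=\ell^2(\log\rho+d\log\ell)$ and Jensen's inequality $\int\log\rho\dd\pi_\e\ge0$.

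Partition $B_R$ into $O(\ell^{-d})$ sets of diameter less than $\ell$. Each contributes at most $1$ to $\int\lambda(B_\ell(x))^{-1}\dd\lambda(x)$, so this integral is $O(\ell^{-d})$. Lemma~\ref{lem:pointwise}(i) then gives $\int\xi(x,T(x))_+\dd\lambda\lesssim\ell$. Together with the lower bound, this yields
\[
\int|\xi(x,T(x))|\dd\lambda\lesssim\ell.
\]
Put $r\coloneqq\ell^{1/(6d+6)}$. By \eqref{eq:interpolation} and Lemma~\ref{lem:pointwise}(i), respectively,
\begin{equation}\label{eq:graph}
|\xi(x',T(x'))|\lesssim r^6\quad\text{and}\quad\xi(x,T(x'))\lesssim\ell\le r^6\qquad\text{for }x,x'\in B_{r_0}.
\end{equation}
Let $D(x,x')\coloneqq u_0(x)-u_0(x')-T(x')\cdot(x-x')$, which is at most $|x-x'|^2$ for such points. By the definition of $\xi$,
\begin{equation}\label{eq:bregman}
(u-u_0)(x')-(u-u_0)(x)=\xi(x,T(x'))-\xi(x',T(x'))+D(x,x').
\end{equation}
The right-hand side is at most $Cr^6+|x-x'|^2$. Dividing any segment in $B_{r_0}$ into $\lceil r^{-3}\rceil$ equal parts and summing, we obtain
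\begin{equation}\label{eq:osc}
\osc_{B_{r_0}}\,(u-u_0)\lesssim r^3.
\end{equation}
Inserting this and \eqref{eq:graph} back into \eqref{eq:bregman} gives
\begin{equation}\label{eq:initial}
\xi(x,T(x'))=-D(x,x')+O(r^3)\qquad\text{for }x,x'\in B_{r_0}.
\end{equation}

\step{3. Flatness at the scale $r$}
Let $\ell$ be so small that $12r\le r_0$, and let $x,y\in B_{6r}$. The map $x'\mapsto x'-T(x')+y$ is a contraction of $\overline B_{2|y|}$, so $y=T(x')$ for some $x'\in B_{12r}$. Since $\nabla T=\Id+O(r^\alpha)$ on $B_{12r}$, we have $x'=y+O(r^{1+\alpha})$ and
\[
D(x,x')=\tfrac12|x-x'|^2+O(r^{2+\alpha})=\tfrac12|x-y|^2+O(r^{2+\alpha}).
\]
We have also shown that $B_{6r}$ lies in both supports. By \eqref{eq:initial} and the H\"older continuity of the densities, the $(r,0)$-rescaling satisfies
\[
E(\tilde\xi)+\sup_{B_6}\big(|\tilde\lambda-\kappa|+|\tilde\mu-\kappa|\big)\lesssim r^\alpha=\ell^{2\gamma},\qquad\gamma\coloneqq\frac{\alpha}{12d+12}.
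\]
As $\ell\le\tilde\ell=\ell/r\le1$, we have $C\ell^{2\gamma}\le\tilde\ell^\gamma\le\tilde\ell^\nu$ for small $\ell$. The rescaled system is then flat with parameters $K$ and $\gamma$.

\step{4. Conclusion}
Take $\theta$ and $\ell_*$ from Proposition~\ref{prop:largescale}, and decrease $\ell_*$ so that $(\ell_*/\theta)^\nu\le\frac18$. Choose $\ell_0>0$ such that, for $\ell\le\ell_0$, the system from Step 3 is flat and $\ell/r\le\ell_*$.

If $\ell\le\ell_0$, we apply Proposition~\ref{prop:largescale} repeatedly to this system, until its length parameter first exceeds $\ell_*$. We arrive at a flat system $(\hat\xi,\hat\lambda,\hat\mu,\hat\ell)$ with $\ell_*<\hat\ell\le\ell_*/\theta$, and hence with $E(\hat\xi)\le\frac18$. For $x\in B_1$ and $y\in\R^d$ we have
\[
\hat\xi(x,y)\le1-|y|/4,
\]
by Lemma~\ref{lem:pointwise}(ii) if $|x-y|\ge1$, and because $\hat\xi(x,y)\le\frac18$ otherwise. So Proposition~\ref{prop:smallscale} applies with $Y=\R^d$ and $M=\max(4,K,1/\ell_*)$. The rescalings fix the point $x=0$ and preserve the values of $\nabla^2u$, so the conclusion carries over to $u$.

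If $\ell>\ell_0$, then $\ell\sim1$, because $\e\le1$. Lemma~\ref{lem:pointwise}(i) at $x=0$ and the Lipschitz bound on $\xi$ give $\xi\lesssim1$ on $B_1\times\overline B_R$. Proposition~\ref{prop:smallscale} then applies directly, with $Y=\overline B_R$ and $M\lesssim1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convergence}]
The first assertion follows from $\nabla^2f_\e=2(\Id-\nabla T_\e)$. By \eqref{eq:osc}, every point of $\overline\omega$ is the centre of a ball $B\Subset\Omega$, independent of $\e$, on which the oscillation of $u-u_0$ tends to zero. Theorem~\ref{thm:main} bounds $\nabla^2(u-u_0)$ on $B$ uniformly in $\e$. By interpolation, $T_\e-T=\nabla(u-u_0)$ tends to zero in $C^{0,\alpha'}(B)$, and finitely many such balls cover $\overline\omega$.
\end{proof}

\appendix
\section{Existence of the potentials}\label{sec:appendix}
The argument below is the usual one; compare \cite{BEZ}, \cite[Lemma 2.2]{Yang} and, for the extension to $\R^d$, \cite[Proposition 3.1]{CKX}.

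\begin{proof}[Proof of Lemma~\ref{lem:potentials}]
Given a continuous function $v$ on $\supp\mu$, define $F$ by \eqref{eq:F}. For each $x\in\R^d$, the function $F(x,\cdot)$ decreases continuously from $+\infty$ to $0$, strictly so while it is positive. Hence $F(x,a)=1$ has a unique solution $a=v^\sharp(x)$. The epigraph of $v^\sharp$ is $\{F\le1\}$, which is convex because $F$ is convex. Also $F(x',a+R|x-x'|)\le F(x,a)$, so $v^\sharp$ is $R$-Lipschitz. Define $u^\sharp$ in the same way, using $\lambda$.

With $\Phi(s)=\int_{-\infty}^s\beta$, consider on continuous pairs the functional
\[
J(u,v)=\int u\dd\lambda+\int v\dd\mu+\ell^{2-d}\int\Phi(\xi/\ell^2)\dd(\lambda\otimes\mu).
\]
Pointwise minimisation shows that $u$ minimises $J(\cdot,v)$ exactly when $u=v^\sharp$ on $\supp\lambda$, and likewise for $v$. It therefore suffices to minimise $J$ over $R$-Lipschitz pairs, normalised by $u(0)=0$. On these pairs $J\to+\infty$ as $|v(0)|\to\infty$, because $\Phi$ is non-negative and superlinear at $+\infty$. The Arzel\`a--Ascoli theorem gives a minimiser $(u,v)$. It agrees with $(v^\sharp,u^\sharp)$ on the supports, so after replacing it by this pair we have \eqref{eq:marginals}.

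Finally, $\rho(x,y)$ is the unique minimiser of $t\mapsto\e^2h_p(t)-(2\xi(x,y)+c)t$ on $[0,\infty)$, where $c=0$ for $p>1$ and $c=\e^2(1-d\log\ell)$ for $p=1$. The function $|x-y|^2+2\xi(x,y)+c$ is a sum of a function of $x$ and a function of $y$, so it has the same integral against every coupling. Hence $\rho\,\lambda\otimes\mu$ is the unique minimiser of \eqref{problem}.
\end{proof}

\end{document}
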